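\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\vec{x}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimal sufficient statistics and optimal learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov proposed to explain data by a minimal sufficient statistic, the simplest model that gives a shortest two-part description. How many independent examples does this rule need to find the source of the data? The known bounds depend on the complexity of the source or of its approximations. We show that on every source the rule keeps up with every learning algorithm, at the cost of a logarithmic number of \emph{additional} examples.

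First, let the examples be drawn uniformly from an arbitrary set of $n$-bit strings. If a fixed algorithm predicts membership in this set with relative quadratic error $\epsilon$ from $l$ examples, then every minimal sufficient statistic of $L>l$ examples is within total variation distance $\epsilon+O(\sqrt{\log(nL)/(L-l)})$ of the source (Theorem~\ref{upper}). This bound is exact for every source: at all but logarithmically many sample sizes, the distance agrees with the optimal learning curve to any fixed accuracy (Theorem~\ref{curve}).

Second, for an arbitrary distribution, the squared Hellinger risk of the rule is at most the Kullback--Leibler risk of any fixed algorithm with $l$ examples, plus $O(\log(nL)/(L-l))$. A similar bound holds for the minimum complexity estimator of Barron and Cover (Theorem~\ref{distr}). The Kullback--Leibler risk cannot be replaced by the Hellinger risk (Theorem~\ref{negative}).
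\end{abstract}

\section{Introduction and notation}

Suppose that an experiment was repeated $L$ times and produced a tuple $\x=(x_1,\dots,x_L)$ of strings from $\B^n=\{0,1\}^n$, where $n\ge2$. A \emph{model} is a probability distribution $Q$ on $\B^n$ with rational values. We identify a non-empty set with the uniform distribution on it, and write $Q(\x)$ for $Q(x_1)\cdots Q(x_L)$. Let $K$ denote prefix Kolmogorov complexity~\cite{LV}; logarithms are binary. The \emph{optimality deficiency}
$$
\delta(\x,Q)=K(Q)-\log Q(\x)-K(\x)
$$
is the number of bits lost if we first describe $Q$ and then encode the examples one by one using $Q$. For one string this notion goes back to Kolmogorov~\cite{Kol}, see~\cite{GTV,VV}. The version for tuples is due to Milovanov~\cite{Mil}.

We fix a computably enumerable family $\F$ of models, for instance all sets or all models. We also choose a tolerance: an even integer $\beta\ge C_0\log(nL)$, where $C_0$ is a large constant. The main case is $\beta=O(\log(nL))$.

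\begin{definition}
A model $Q\in\F$ is a \emph{sufficient statistic} for $\x$ if $\delta(\x,Q)\le\beta$. It is \emph{minimal} if, moreover, $K(Q)\le K(Q')+\beta$ for every sufficient statistic $Q'\in\F$.
\end{definition}

The minimal sufficient statistic is meant to be the best explanation of the data. For a single string this interpretation is doubtful: every model can be replaced by an equally good ``standard'' model whose information content concerns only the halting problem~\cite{GTV,VS}. With several examples we can put the interpretation to a test. Let them be drawn independently from an unknown source $P$. Is the best explanation close to $P$, and after how many examples? Milovanov~\cite{Mil} showed that the union of all good explanations makes essentially the same predictions as the a priori probability. He did not estimate how accurate these predictions are.

The classical guarantees for learning by compression are Occam's razor~\cite{BEHW} and the theorem of Barron and Cover~\cite{BC}. The latter concerns a minimizer of $\lambda K(Q)-\log Q(\x)$ with $\lambda>1$. In its finite-sample form~\cite[Theorem~4.1]{Zhang} it bounds the squared Hellinger risk by a constant times the \emph{index of resolvability}
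\begin{equation}\label{resolv}
\inf_{R\in\F}\bigl(\KL(P\|R)+K(R)/L\bigr),\qquad \KL(P\|R)=\sum_yP(y)\log\frac{P(y)}{R(y)};
\end{equation}
see~\cite{Zhang,BK,GM} for refinements. The index charges for a complete description of an approximation to $P$, and this may be far too much.

\begin{example}
Let $P$ be uniform on the set $A$ of $n$-bit strings with a given prefix $z$ of length $n/2$, where $K(z)\ge n/2$. One example reveals $P$. However, for every model $R$ we have $K(R)+\KL(P\|R)\ge K(R)-\log\sum_{y\in A}R(y)\ge n/2-O(1)$. So~\eqref{resolv} is small only when $L\gg n$.
\end{example}

We prove bounds in which the complexity of the source does not appear. Its place is taken by the error of an arbitrary competing algorithm that sees slightly fewer examples. Section~\ref{sets} treats uniform distributions on sets, where we determine the error of the minimal sufficient statistic from both sides. Section~\ref{nonuniform} treats arbitrary distributions.

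Solomonoff's predictor also competes with all algorithms~\cite{Sol,EHS}. It is a mixture of these algorithms, and its guarantee concerns cumulative logarithmic loss (see~\cite{LMTY} for sequential prediction by two-part codes). One can also compete with all algorithms by testing them on held-out data. Kolmogorov's rule does neither: it selects one model from $\F$ by its description length and fit. The rule is not computable, and our results concern the number of examples only.

The constants in $O(\cdot)$ depend only on $\F$ and the universal machine, unless stated otherwise. ``With high probability'' means with probability at least $1-(nL\beta)^{O(1)}2^{-\beta/2}$. We take $C_0$ so large that in each use this is at least $1-2^{-\beta/4}\ge1-1/L$. We use without comment the coding bound $K(z\cnd y)\le K(\mu\cnd y)-\log\mu(z)+O(1)$ for a finite rational distribution $\mu$. We also need symmetry of information~\cite{LV}:
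\begin{equation}\label{sym}
K(y)+K(z\cnd y)-O(\log K(y))\le K(y,z)\le K(y)+K(z\cnd y)+O(1).
\end{equation}
Finally, let $y$ be fixed, and let $g_z\ge0$ be random variables with $\E g_z\le1$, indexed by finite objects $z$. Then
\begin{equation}\label{occam}
\Pr\bigl[\log g_z\le K(z\cnd y)+s\text{ for all }z\bigr]\ge1-2^{-s}.
\end{equation}
This follows from Markov's inequality and Kraft's inequality $\sum_z2^{-K(z\cnd y)}\le1$, and is the basic step in~\cite{BC}.

\section{Learning a set}\label{sets}

In this section $\F$ consists of sets, and the examples are drawn uniformly and independently from an unknown set $A\subseteq\B^n$ in $\F$. The complexity of $A$ may be exponential in $n$.

\subsection{Explanations and predictors}

The error of an explanation $B$ is the total variation distance between the two uniform distributions:
$$
\Delta(A,B)=1-\frac{|A\cap B|}{\max(|A|,|B|)}=\max\Bigl(\frac{|A\setminus B|}{|A|},\frac{|B\setminus A|}{|B|}\Bigr).
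$$
A competitor need not produce a member of $\F$, or even a set. It may report its degree of belief that a string belongs to $A$.

\begin{definition}
A \emph{predictor} is a function $p\colon\B^n\to[0,1]$ with rational values. Its \emph{relative quadratic error} is
$$
\err(p)=\frac1{|A|}\sum_{y\in\B^n}\bigl(p(y)-\one_A(y)\bigr)^2 .
$$
\end{definition}

In particular, $\err(\one_S)=|A\mathbin{\triangle}S|/|A|$ for every set $S$.

\begin{theorem}\label{upper}
With high probability, $\x$ has a minimal sufficient statistic, and the following holds for every $l<L$ and every predictor $p$. Put
\begin{equation}\label{tau}
\epsilon=\err(p),\qquad \tau=\frac{K(p\cnd x_1,\dots,x_l)+\beta}{L-l}.
\end{equation}

\textup{(a)} Every sufficient statistic $B$ satisfies $|B\setminus A|/|B|\le\epsilon+O(\sqrt{\epsilon\tau}+\tau)$.

\textup{(b)} Every minimal sufficient statistic $B$ satisfies $\Delta(A,B)\le\epsilon+O(\sqrt{\epsilon\tau}+\tau)$.
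\end{theorem}

Thus, if a program of length $c$ reaches error $\epsilon$ with $l$ examples, then the minimal sufficient statistic reaches error $1.01\epsilon$ with $l+O((c+\beta)/\epsilon)$ examples. In the example of the introduction, $O(\log n)$ examples give any fixed accuracy.

The next theorem shows that quadratic error is the right benchmark for every individual source. For a sequence of examples $x_1,\dots,x_N$ define the \emph{optimal learning curve} of programs of length $c$ by
$$
e_c(L)=\min\{\err(p)\mid K(p\cnd x_1,\dots,x_l)\le c\text{ for some }l\le L\}.
$$
The best program may depend on $A$, on $L$ and on the examples.

\begin{theorem}\label{curve}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $\beta\ge C_0\log(nN)$ and let $c\ge C_\eta\beta$ be an integer. Then with probability at least $1-2^{-\beta/4}$, for all but at most $C_\eta c$ values of $L\le N$, every minimal sufficient statistic $B$ for $x_1,\dots,x_L$ satisfies
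$$
|\Delta(A,B)-e_c(L)|\le\eta .
$$
\end{theorem}

For fixed $\eta$ and the least admissible $\beta$ and $c$, only $O(\log(nN))$ of the $N$ sample sizes are exceptional.

\begin{remark}
These theorems compare two different losses. Suppose that a competitor outputs a set $S$ and is also judged by $\Delta$. For $\kappa=|A\cap S|/|S|$ we have $\err(\kappa\one_S)=1-|A\cap S|^2/(|A||S|)\le2\Delta(A,S)$. Rounding $\kappa$ to relative precision $1/L$ takes $O(\log(nL))$ bits and adds at most $L^{-2}$ to the error. So in the single loss $\Delta$ Theorem~\ref{upper} holds with a factor of two.
\end{remark}

\begin{remark}
The probabilistic prediction $p(y\cnd x_1,\dots,x_l)$ of~\cite[Section~2.5]{Mil} is the posterior probability of $y\in A$ under the a priori distribution on sets. It is not computable, but it is an admissible competitor. Indeed, $O(\log(nL))$ bits specify its normalizing sum to relative precision $1/L$. Knowing them, we can enumerate all but $O(1/L)$ of the posterior weight and get a predictor $\tilde p$ with $p-O(1/L)\le\tilde p\le p$. Then $\err(\tilde p)\le\err(p)+O(1/L)$. Hence the error of one best explanation is bounded by that of the whole Bayesian mixture, up to $O(\sqrt{\beta/(L-l)})$.
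\end{remark}

\subsection{Comparison with other rules}

In these examples $\F$ is the family of all sets and $n$ is large. In the first two we view $\B^n$ as the plane over a field with $q=2^{n/2}$ elements.

\begin{example}[Minimality is needed]
Let $A=\B^n$ and $L\le2^{n/8}$. With probability close to~$1$ the examples have distinct first coordinates and $K(\x)\ge nL-\beta/2$. Let $B$ be the graph of the interpolating polynomial of degree less than $L$. Then $K(B)\le nL/2+O(\log(nL))$ and $L\log|B|=nL/2$, so $B$ is sufficient. But $\Delta(A,B)=1-1/q$, although $A$ can be learned without any examples.
\end{example}

\begin{example}[A heavier penalty wastes examples]\label{penalty}
Let $A$ be the graph of a polynomial of degree less than $l\le2^{n/8}$, with $K(A)\ge ln/2$. With probability close to~$1$, it is determined by $l$ examples. So the minimal sufficient statistic reaches any fixed accuracy after $l+O(\log(nl))$ examples.

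Now let $B$ minimize $\lambda K(B)+L\log|B|$ among the sets containing the examples, for a fixed $\lambda>1$. Suppose that $\Delta(A,B)\le1/2$. Then $q/2\le|A\cap B|\le|B|\le2q$. Two graphs share fewer than $l$ points, so at most four graphs have $q/2$ points in $B$. Hence $K(B)\ge ln/2-O(\log(nl))$. Comparing $B$ with $\B^n$ gives $L\ge(\lambda-o(1))l$.
\end{example}

\begin{example}[The term $\tau$ is needed]
Let $A$ consist of the strings that do not begin with $j$ zeros, $1\le j\le n$, and let $L=\lfloor 2^j\beta/8\rfloor$. The predictor $\one_A$ has error zero and complexity $O(\log n)$. With high probability $K(\x)\ge L\log|A|-\beta/2\ge nL-3\beta/4$. Then $\B^n$ is a minimal sufficient statistic, and its error $2^{-j}$ is of order $\beta/L$.
\end{example}

\subsection{Two lemmas on sufficient statistics}

The lemmas of this subsection are also needed in Section~\ref{nonuniform}, so here $\F$ may contain arbitrary models.

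The source itself is often too complex to be a sufficient statistic. The first lemma provides a substitute. It is a variant of the model improvement results of~\cite{VV} and~\cite[Appendix]{Mil}. We give a direct proof, since we need an error term that does not depend on the source.

\begin{lemma}\label{exist}
Let $\x$ be drawn independently from a distribution $P$ that belongs to $\F$ or is a limit of models from $\F$. With high probability there is $Z\in\F$ such that
\begin{equation}\label{Z}
Z(\x)\ge P(\x)/2,\qquad K(Z)\le K(\x)+\log P(\x)+\beta-1 .
\end{equation}
In this case $Z$ is sufficient, and every minimal sufficient statistic $Q$ satisfies $\log Q(\x)\le\log P(\x)+O(\beta)$.
\end{lemma}

\begin{proof}
Fix positive integers $k$ and $s$. Say that a distribution \emph{covers} an $L$-tuple if it gives the tuple probability greater than $2^{-s}$. Enumerate in parallel the family $\F$ and the set $T$ of $L$-tuples of complexity at most $k$. Whenever an enumerated model covers at least $2^{s-\beta/2}$ enumerated tuples that no selected model covers, select it. Since $|T|\le2^k$, at most $2^{k-s+\beta/2}$ models are selected. Each has complexity at most $k-s+\beta/2+O(\log(nLks\beta))$.

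Let $T'\subseteq T$ consist of the tuples not covered by any selected model. Every model in $\F$ covers fewer than $2^{s-\beta/2}$ tuples of $T'$. The same holds for $P$, because covering is defined by a strict inequality. Therefore
$$
\Pr\bigl[\x\in T'\text{ and }2^{-s}<P(\x)\le2^{1-s}\bigr]\le2^{1-\beta/2}.
$$
Now let $k=K(\x)$ and define $s$ by $2^{-s}<P(\x)\le2^{1-s}$. Always $k=O(nL)$, and $s>nL+\beta$ has probability at most $2^{-\beta}$. Summing over the remaining pairs $(k,s)$, we see that with high probability $\x$ is covered by a model $Z$ selected for its pair. This model satisfies~\eqref{Z} when $C_0$ is large, and~\eqref{Z} implies $\delta(\x,Z)\le\beta$.

If $Q$ is a minimal sufficient statistic, then $K(Q)\le K(Z)+\beta$. Hence
$$
K(\x)\le K(Q)-\log Q(\x)+O(\log(nL))\le K(\x)+\log\frac{P(\x)}{Q(\x)}+O(\beta).\qedhere
$$
\end{proof}

By a \emph{split} of $\x$ we mean a pair $(u,v)$, where $v$ lists the examples in some cyclic interval of positions (possibly empty) and $u$ lists the others. The second lemma says that a good explanation is simple given $u$, unless it fits $v$ much better than a competitor trained on $u$.

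\begin{lemma}\label{simple}
For every split $(u,v)$ and all models $Q,R$ with $Q(\x)>0$,
$$
K(Q\cnd u)\le\log\frac{Q(v)}{R(v)}+\delta(\x,Q)+K(R\cnd u)+O(\log(nL)).
$$
In particular, $K(Q\cnd\x)\le\delta(\x,Q)+O(\log(nL))$.
\end{lemma}

\begin{proof}
Up to $O(\log(nL))$ we have, by~\eqref{sym},
\begin{align*}
K(u)+K(Q\cnd u)&\le K(Q)-\log Q(u)=\delta(\x,Q)+\log Q(v)+K(\x)\\
&\le\delta(\x,Q)+\log Q(v)+K(u)+K(R\cnd u)-\log R(v).
\end{align*}
For the last claim let $v$ be empty and $R=\B^n$.
\end{proof}

\subsection{The proof of Theorem~\ref{upper}}

Write $\E_A$ and $\E_B$ for averages over $A$ and $B$. For a predictor $p$ and a set $B$ put
$$
a=\E_Ap,\qquad b=\E_Bp,\qquad\sigma=\frac1{|A|}\sum_yp(y)^2,\qquad\pi=\frac{|A\cap B|}{|B|}.
$$
With $\epsilon$ and $\tau$ as in~\eqref{tau}, we have $\epsilon=1-2a+\sigma$. Let $\xi=\sqrt{\tau(\epsilon+\tau)}$.

\begin{lemma}\label{main}
With high probability, for all $l<L$, all predictors $p$ with $\epsilon\le1$ and $\tau\le1$, and all sufficient statistics $B$:

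\textup{(i)} $|a-b|=O(\xi)$;

\textup{(ii)} $\pi\sigma\ge b\,(a-O(\tau))$.
\end{lemma}

Part (i) says that $p$ does not distinguish $B$ from $A$. Its proof uses a linear change of measure, as in~\cite[Theorem~3.2]{Zhang}. The main point is (ii). Without the error term it says that the components of $\one_A$ and $\one_B$ orthogonal to $p$ have a non-negative inner product. To prove it we erase some examples at random, and estimate from both sides the complexity of $B$ given what is left.

\begin{proof}
Fix $l$, the tuple $u=(x_1,\dots,x_l)$ and $p$. Let $m=L-l$, let $v=(v_1,\dots,v_m)$ be the remaining examples, and let $\Lambda=K(p\cnd u)+\beta=m\tau$. We show that, with probability $1-O(2^{-\Lambda})$ over $v$, both claims hold for all sufficient $B$. The lemma then follows by summing over $p$ (using Kraft's inequality) and over $l$. Recall that a sufficient set $B$ contains all examples and satisfies
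\begin{equation}\label{suff}
K(B)+L\log|B|\le K(\x)+\beta .
\end{equation}

\emph{Proof of \textup{(i)}.} Choose $t$ such that $|t|$ is a power of two between $\tau/(4\xi)$ and $\tau/(2\xi)$; we use both signs. Then $|t|\le1/2$, and $K(t)=O(\log(nL))$ because $\tau\ge1/L$. Put $g=1+t(1-p)$.

Describe $\x$ by giving $B$, the indices of $u$ in $B$, then $p$ and $t$, and then a code of $v$ for the distribution on $B$ proportional to $g$. Comparing the length of this description with~\eqref{suff}, we get
$$
\sum_i\log g(v_i)\le m\log\E_Bg+O(\Lambda).
$$
By Markov's inequality, with probability at least $1-2^{-\Lambda}$,
$$
-\sum_i\log g(v_i)\le m\log\E_A(1/g)+\Lambda .
$$
Hence $\ln\E_Bg+\ln\E_A(1/g)\ge-O(\tau)$. Here $\E_Bg=1+t(1-b)$. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$ and $\E_A(1-p)^2\le\epsilon$, we also have $\E_A(1/g)\le1-t(1-a)+2t^2\epsilon$. It follows that $t(a-b)+2t^2\epsilon\ge-O(\tau)$. The two signs of $t$ give $|a-b|\le2|t|\epsilon+O(\tau/|t|)=O(\xi)$.

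\emph{Proof of \textup{(ii)}.} We may assume that $a\ge8\tau$, as otherwise the claim is trivial. Independently replace each $v_i$ by the symbol $*$ with probability $p(v_i)$. Let $w$ be the resulting word, $J$ the set of erased positions, and $j=|J|$. The probability of $w$ given $v$ is
$$
W(w\cnd v)=\prod_{i\in J}p(v_i)\prod_{i\notin J}(1-p(v_i)).
$$
If $v$ were drawn uniformly from $B^m$, the total probability of the same word would be
$$
W_B(w)=b^{\,j}\prod_{i\notin J}\frac{1-p(v_i)}{|B|}.
$$

We bound $K(B\cnd u,w)$ from above using three inequalities, each with accuracy $O(\Lambda)$:
\begin{align}
K(u,w)+K(B\cnd u,w)&\le K(B)+l\log|B|-\log W_B(w),\label{e1}\\
K(\x,w)&\le K(u,w)+\sum_{i\in J}\log\frac{\sigma|A|}{p(v_i)^2},\label{e2}\\
K(\x)-\log W(w\cnd v)&\le K(\x,w).\label{e3}
\end{align}
For~\eqref{e1}, describe $B,u,p,w$ in this order and apply~\eqref{sym}. For~\eqref{e2}, encode the erased examples using the distribution proportional to $p^2$, whose normalizing sum is $\sigma|A|$. For~\eqref{e3}, fix $\x$ and apply~\eqref{occam} to $g_z=\one[w=z]/W(z\cnd v)$, where $z$ ranges over the possible words. With probability at least $1-2^{-\Lambda}$ this gives $-\log W(w\cnd v)\le K(w\cnd\x)+\Lambda$, and we apply~\eqref{sym} again.

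Add \eqref{suff}--\eqref{e3}. The terms for $i\notin J$ cancel, and we obtain
\begin{equation}\label{above}
K(B\cnd u,w)\le\sum_{i\in J}\log\frac{\sigma|A|}{b|B|\,p(v_i)}+O(\Lambda).
\end{equation}

For a lower bound, fix $w$. The erased examples are then independent, and each equals $y\in A$ with probability $p(y)/(a|A|)$. So for each fixed set $B$ that meets $A$, the random variable
$$
g_B=\prod_{i\in J}\frac{a|A|\,\one_B(v_i)}{|A\cap B|\,p(v_i)}
$$
has expectation at most $1$. By~\eqref{occam}, with probability at least $1-2^{-\Lambda}$, all sets $B$ containing the examples satisfy
\begin{equation}\label{below}
\sum_{i\in J}\log\frac{a|A|}{|A\cap B|\,p(v_i)}\le K(B\cnd u,w)+\Lambda .
\end{equation}
When we compare~\eqref{above} with~\eqref{below}, the values $p(v_i)$ cancel:
$$
j\log\frac{ab}{\pi\sigma}\le O(\Lambda).
$$
The number $j$ is binomial with mean $am\ge8\Lambda$. By the Chernoff bound, $j\ge am/2$ with probability at least $1-e^{-\Lambda}$. (In particular $j>0$, so $b>0$.) Then $\pi\sigma\ge ab\,2^{-O(\tau/a)}\ge b\,(a-O(\tau))$. This conclusion does not involve $w$, so it holds with probability $1-O(2^{-\Lambda})$ over $v$ alone.
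\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Assume the conclusions of Lemmas~\ref{exist} and~\ref{main}. Then a sufficient statistic exists, and hence so does a minimal one. If $\epsilon>1$ or $\tau>1$, the bounds are trivial.

(a) Since $\tau\le\xi$, Lemma~\ref{main} gives $\sqrt{\pi\sigma}\ge a-O(\xi)$. Therefore $\pi+\sigma\ge2a-O(\xi)$, that is,
$$
|B\setminus A|/|B|=1-\pi\le1-2a+\sigma+O(\xi)=\epsilon+O(\xi).
$$

(b) For a minimal $B$, Lemma~\ref{exist} gives $L\log|B|\ge L\log|A|-O(\beta)$, so
\begin{equation}\label{size}
|B|\ge(1-O(\beta/L))\,|A| .
\end{equation}
Thus $|A\cap B|/|A|\ge\pi-O(\tau)$, and (b) follows from (a).
\end{proof}

\subsection{The proof of Theorem~\ref{curve}}

One direction follows from Theorem~\ref{upper}. For the other, we show that an explanation with too small an error could be used to improve the best predictor.

\begin{proof}
Assume that the conclusions of Lemmas~\ref{exist} and~\ref{main} hold for all $L\le N$. By the union bound this has the required probability. Let $\gamma$ be the reciprocal of a large integer and let $T=\gamma^{-2}$. Put $c_i=(i+1)D\beta$ for $i=0,\dots,T$, where the integer $D\ge1$ depends on $\gamma$ and is chosen below. We take $C_\eta\ge(T+1)D$, so that $c\ge c_T$. Let $m=Tc$.

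For $c'\ge c_0$, the value $e_{c'}(L)$ is non-increasing in $c'$ and in $L$. It lies in $[0,1]$, since the zero predictor is available. Call $L$ \emph{regular} if $L>m$ and
$$
e_{c'}(L-m)-e_{c'}(L)\le\gamma^2\qquad\text{for all }c'\in\{c_0,\dots,c_T,c\}.
$$
For each $c'$ the sum of these differences over $L$ is at most $m$. So at most $m+(T+2)Tm$ values of $L$ are not regular, and this is at most $C_\eta c$ for a suitable $C_\eta$.

Let $L$ be regular and let $B$ be a minimal sufficient statistic for $\x=(x_1,\dots,x_L)$. All predictors in the definition of $e_c(L-m)$ have $\tau\le2\gamma^2$. By Theorem~\ref{upper},
$$
\Delta(A,B)\le e_c(L-m)+O(\gamma)\le e_c(L)+O(\gamma).
$$

For the reverse inequality choose $i<T$ with $e_{c_i}(L)-e_{c_{i+1}}(L)\le\gamma^2$. Let $p$ attain the minimum $\epsilon=e_{c_i}(L-m)$. Then
\begin{equation}\label{nearopt}
e_c(L)\le\epsilon\le e_{c_{i+1}}(L)+2\gamma^2 .
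\end{equation}
Let $\kappa$ be the largest integer power of $1-\gamma$ not exceeding $\min(1,|A|/|B|)$. By~\eqref{size}, $1-O(\gamma)\le\kappa|B|/|A|\le1$. Consider the predictors
$$
f=\kappa\one_B,\qquad p'=(1-\gamma)p+\gamma f .
$$
By Lemma~\ref{simple}, $K(B\cnd\x)=O(\beta)$. The number $\kappa$ and the length of the prefix of $\x$ from which $p$ is computed take $O(\log(nN/\gamma))$ bits. So $K(p'\cnd\x)\le c_i+D\beta=c_{i+1}$ if $D$ is large enough. By~\eqref{nearopt}, $\err(p')\ge\epsilon-2\gamma^2$.

Use the inner product $\langle g,g'\rangle=\sum_yg(y)g'(y)/|A|$. We have $\|f\|\le1$, $\|p\|\le1+\sqrt\epsilon\le2$ and
$$
\err(p')=\epsilon-2\gamma\langle\one_A-p,f-p\rangle+\gamma^2\|f-p\|^2 .
$$
Hence $\langle\one_A-p,f-p\rangle\le O(\gamma)$. On the other hand, $|a-b|=O(\gamma)$ by Lemma~\ref{main}(i), so
$$
\langle\one_A-p,f-p\rangle=\frac{\kappa|B|}{|A|}(\pi-b)-a+\sigma\ge\pi-2a+\sigma-O(\gamma)=\pi-1+\epsilon-O(\gamma).
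$$
Therefore $\Delta(A,B)\ge1-\pi\ge\epsilon-O(\gamma)\ge e_c(L)-O(\gamma)$. The constants in $O(\gamma)$ do not depend on $\gamma$, so it remains to take $\gamma$ small enough.
\end{proof}

\subsection{Prediction neighborhoods}

Following~\cite{Mil}, let $N_d(\x)$ be the union of all sets $B\in\F$ that contain the examples and have $\delta(\x,B)\le d$. (For restricted families, \cite{Mil} counts $d$ from the least possible deficiency. By Lemma~\ref{exist}, with high probability this shifts $d$ by $O(\beta)$.) The neighborhood is intended as a list of plausible future outcomes. Our lemmas show that it competes with every algorithm that produces such lists, using one more example.

\begin{theorem}\label{lists}
Suppose that each tuple $u$ of $L-1$ examples is assigned a set $S_u\subseteq\B^n$ with $K(S_u\cnd u)\le c$ and $|S_u|\le2^r|A|$. Suppose that a fresh example $y$ falls outside $S_u$ with probability at most $\epsilon$ over $u$ and $y$. Let $d=r+c+2\beta$. Then with probability at least $1-2\epsilon-2^{-\beta/4}$ we have $y\in N_d(\x)$ and $|N_d(\x)|\le2^{2r+2c+O(\beta)}|A|$.
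\end{theorem}

\begin{proof}
Let $u=(x_1,\dots,x_{L-1})$. With the stated probability $x_L,y\in S_u$, and Lemma~\ref{exist} provides a set $Z$ for the tuple $(\x,y)$. Then $K(\x,y)\le K(\x)+c+r+\log|A|+O(1)$. By~\eqref{Z}, $y\in Z$ and $\delta(\x,Z)\le r+c+\beta+O(1)\le d$.

By Lemma~\ref{simple} with $v=(x_L)$ and $R=S_u$, every set $B$ in the union satisfies $|B|\le2^{-K(B\cnd u)}\,|S_u|\,2^{d+c+O(\beta)}$. Sum over $B$ using Kraft's inequality.
\end{proof}

\section{Learning a probability distribution}\label{nonuniform}

Now let $\F$ be any enumerable family of models, and let the source $P$ belong to $\F$ or be a limit of its members. If $\F$ contains all models, then $P$ is an arbitrary distribution on $\B^n$, possibly with non-computable probabilities. We measure the error of an explanation by the squared Hellinger distance
$$
h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)} .
$$
If a rule allows several answers for a given $\x$, we take the worst one. If it has no answer, we count the error as $1$.

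\begin{theorem}\label{distr}
Suppose that each $l$-tuple $u$ is assigned a model $R_u$, not necessarily from $\F$, with $K(R_u\cnd u)\le c$. Let $r=\E\KL(P\|R_u)$, where $u$ is drawn from $P^l$.

\textup{(a)} For $L>l$, the minimal sufficient statistic $Q$ of $L$ examples satisfies
$$
\E\,h^2(P,Q)\le r+\frac{c+O(\beta)}{L-l}.
$$

\textup{(b)} Let $\mu>\lambda>1$ and $L\ge\mu l$. The minimizer $Q\in\F$ of $\lambda K(Q)-\log Q(\x)$ satisfies
$$
\E\,h^2(P,Q)\le O\Bigl(r+\frac{c+\log(nL)}{L}\Bigr),
$$
with a constant that also depends on $\lambda$ and $\mu$.
\end{theorem}

For $l=0$ the competitor is a fixed model, and (b) gives the resolvability bound~\eqref{resolv} up to the logarithmic term. For $l>0$ the competing model may be learned from the data, and only the length of the learning program is charged. Example~\ref{penalty} shows that (b) fails for $\mu<\lambda$.

The competitor in Theorem~\ref{distr} is judged by a stronger loss than the explanation. In part (a) this is unavoidable, even when the competitor needs no examples.

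\begin{theorem}\label{negative}
Let $\F$ contain all models. For an integer $t$ put $L=t^2$ and $n=t^{10}$, and let $\beta$ be the least admissible tolerance. For all large $t$ there are a source $P$ and a model $U$ of complexity $O(\log t)$ with $h^2(P,U)\le2/t$ and the following property. With probability at least $1/3$, minimal sufficient statistics for $L$ examples exist, and each of them satisfies $h^2(P,Q)\ge1-o(1)$ as $t\to\infty$.
\end{theorem}

Both theorems are proved in the Appendix. In Theorem~\ref{negative} one rare example carries so much information that the simplest explanation gives up on all the other examples in order to avoid memorizing it. By Theorem~\ref{upper} this cannot happen when the source and the explanations are sets.

\section*{An open question}

Does Theorem~\ref{curve} have an analog for the family of all models? That is, is there a loss whose optimal learning curve determines the distance from the minimal sufficient statistic to the source at almost all sample sizes?

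\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{distr}]
Assume that $r<\infty$ and let $m=L-l$. For $0<\alpha<1$ put
$$
\rho_\alpha(Q)=\sum_yP(y)^{1-\alpha}Q(y)^\alpha .
$$
The function $1-\rho_\alpha(Q)$ is non-negative and concave in $\alpha$, and equals $h^2(P,Q)$ at $\alpha=1/2$. Therefore
\begin{equation}\label{hell}
2\min(\alpha,1-\alpha)\,h^2(P,Q)\le1-\rho_\alpha(Q)\le-\log\rho_\alpha(Q).
\end{equation}

Fix $\alpha$, and consider the $L$ splits $(u,v)$ given by the cyclic shifts of an interval of length $m$. For fixed $u$ and $Q$ with $\rho_\alpha(Q)>0$, the variable $(Q(v)/P(v))^\alpha\rho_\alpha(Q)^{-m}$ has expectation $1$. By~\eqref{occam}, with high probability, for all these splits and all $Q$ with $Q(\x)>0$,
$$
-m\log\rho_\alpha(Q)\le K(Q\cnd u)-\alpha\log\frac{Q(v)}{P(v)}+\beta .
$$
Bound $K(Q\cnd u)$ by Lemma~\ref{simple} with $R=R_u$, and average over the splits. Every example belongs to $v$ in $m$ of them, so
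\begin{equation}\label{master}
-m\log\rho_\alpha(Q)\le Y+\delta(\x,Q)+(1-\alpha)\frac mL\log\frac{Q(\x)}{P(\x)}+c+O(\beta),
\end{equation}
where $Y$ is the average of $\max\bigl(0,\log(P(v)/R_u(v))\bigr)$ over the splits. The variable $\log(P(v)/R_u(v))$ has expectation $mr$. Its negative part has expectation at most $\E\log(1+R_u(v)/P(v))\le1$. Hence $\E Y\le mr+1$.

Assume also the conclusion of Lemma~\ref{exist}. The exceptional events contribute at most $1/L$ to the expected error.

(a) Take $\alpha=1/2$. For a minimal sufficient statistic, $\delta(\x,Q)\le\beta$ and $\log(Q(\x)/P(\x))\le O(\beta)$. So \eqref{hell} and~\eqref{master} give $m\,h^2(P,Q)\le Y+c+O(\beta)$. Take expectations.

(b) Let $\beta$ be the least admissible tolerance. Comparing $Q$ with the model $Z$ from~\eqref{Z}, we get
$$
\lambda K(Q)-\log Q(\x)\le\lambda\bigl(K(\x)+\log P(\x)+\beta\bigr)-\log P(\x).
$$
This is the same as
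$$
\delta(\x,Q)+\Bigl(1-\frac1\lambda\Bigr)\log\frac{Q(\x)}{P(\x)}\le\beta .
$$
Choose $\alpha$ so that $(1-\alpha)m/L=1-1/\lambda$. Since $1-1/\mu\le m/L\le1$, this $\alpha$ lies in a closed subinterval of $(0,1)$ that depends only on $\lambda$ and $\mu$. The right side of~\eqref{master} is again at most $Y+c+O(\beta)$. Apply~\eqref{hell} and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{negative}]
Let $k=t^9$. Identify $n$-bit strings with subsets of $[n]=\{1,\dots,n\}$. We call one-element subsets \emph{points} and $k$-element subsets \emph{blocks}. Let $U$ be uniform on the points. For a block $z$, the source $P_z$ outputs $z$ with probability $1/L$, and otherwise outputs a uniform point outside $z$. Then
$$
h^2(P_z,U)=1-\sqrt{(1-1/L)(1-1/t)}\le2/t .
$$

We also use a second kind of source. For a set $V$ of $t^6$ points, $P'_V$ outputs a uniform block disjoint from $V$ with probability $1/L$, and otherwise outputs a uniform point of $V$.

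Let $\mathcal E$ be the set of $L$-tuples that consist of one block and $L-1$ distinct points outside it. Draw $\x$ either from $P_z$ with uniformly random $z$, or from $P'_V$ with uniformly random $V$. In both cases $\Pr[\x\in\mathcal E]=1/e+o(1)$. In both cases the conditional distribution on $\mathcal E$ is uniform, because permutations of $[n]$ and of the positions act transitively on $\mathcal E$. It therefore suffices to prove the conclusion for a $1-o(1)$ fraction of the tuples $\x\in\mathcal E$, with $P=P_z$ and $z$ the block of $\x$. Averaging over $z$ then gives one source as required.

All tuples in $\mathcal E$ have $K(\x)\le\log\binom nk+O(L\log n)$. Since $|\mathcal E|\ge L\binom nk$, almost all of them have $K(\x)\ge\log\binom nk$. Apply Lemma~\ref{exist} to $P'_V$. On $\mathcal E$ we have $P'_V(\x)\le1/\binom{n-t^6}k$, and
$$
\binom nk\Big/\binom{n-t^6}k=\prod_{0\le i<t^6}\frac{n-i}{n-k-i}\le2^{t^6}.
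$$
So by~\eqref{Z} almost all $\x\in\mathcal E$ have a sufficient statistic of complexity $O(t^6)$. Fix a tuple $\x$ with both properties, let $z$ be its block, and let $Q$ be any minimal sufficient statistic. Then $K(Q)=O(t^6)$.

Let $\theta$ be the total $Q$-probability of the points inside $z$. Describe $\x$ by giving $Q$, the position of $z$, a code of $z$ under $Q$, and codes of the other examples under $Q$ conditioned on avoiding these points. We get
$$
K(\x)\le K(Q)-\log Q(\x)+(L-1)\log(1-\theta)+O(\log t).
$$
Since $Q$ is sufficient, $\theta=O(t^{-2}\log t)$.

Put $\gamma=t^{-1/4}$, and let $H$ be the set of points $y$ with $Q(y)\ge\gamma/n$. Then $|H\cap z|\le\theta n/\gamma=o(\gamma k)$. Suppose that $|H|\ge\gamma n$. A random block then contains at least $\gamma k$ points of $H$ on average. By the Chernoff bound, which also holds for sampling without replacement~\cite{Hoe}, the fraction of blocks with at most $\gamma k/2$ such points is at most $e^{-\gamma k/8}$. The block $z$ is one of them, and $H$ is computable from $Q$ and $t$. Hence, for large $t$,
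$$
K(\x)\le K(Q)+\log\binom nk-\frac{\gamma k}8+O(L\log n)<\log\binom nk ,
$$
because $\gamma k=t^{35/4}$. This contradicts the choice of $\x$, so $|H|<\gamma n$.

Now split the support of $P_z$ into three parts: the block $z$, the points in $H$, and the other points. The first two parts have $P_z$-probability $1/L$ and at most $2\gamma$. The third has $Q$-probability at most $\gamma$. Applying the Cauchy--Schwarz inequality to each part gives
$$
\sum_y\sqrt{P_z(y)Q(y)}\le\frac1t+\sqrt{2\gamma}+\sqrt\gamma=o(1).\qedhere
$$
\end{proof}

\end{document}
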